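\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\alg}{\texttt{SP+LP}}
\newcommand{\norm}[1]{\| #1 \|}

\title{A Short Proof of Overlapping Community Recovery\\ in Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Overlapping community detection is the problem of estimating how strongly each node of a graph belongs to each of $k$ communities. For weighted graphs from the Mixed Membership Stochastic Blockmodel, Majmudar and Vavasis proved that their algorithm \alg\ recovers the memberships entrywise, even though no node lies in a single community. Their proof combines a robustness theorem for successive projection, a chain of linear programming duality arguments, and covering arguments for singular values. In this paper, we give a short, self-contained proof that needs none of these. It also yields a stronger theorem. When the graph is large enough to contain nodes within $\epsilon$ of being pure, the error is at most $9k\epsilon$ with high probability. This bound has no factor depending on the Dirichlet parameter or on the conditioning of the model.
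\end{abstract}

\section{Introduction}
In many networks a node takes part in several groups at once, and one would like to read these memberships off the graph. A standard model for this task is the \emph{Mixed Membership Stochastic Blockmodel (MMSB)} of \citet{airoldi}. With $n$ nodes and $k$ communities, the memberships form a matrix $\Theta \in [0,1]^{n\times k}$ whose rows are independent Dirichlet vectors. A $k\times k$ matrix $B$ describes how the communities interact, and the edge weights are the entries of
\begin{equation}\label{model}
    P = \Theta B \Theta^T.
\end{equation}

Recovery guarantees often assume that each community has a \emph{pure node}, one with no membership elsewhere. Dirichlet sampling almost surely produces no such node. \citet{mv} showed that the nearly pure nodes of a large sample are enough. Their algorithm \alg\ selects $k$ nodes by successive projection and then solves one linear program (LP) for each selected node. Their main result, Theorem 3.1 of that paper, bounds the entrywise error of the output.

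\textbf{Our Contributions:} We prove this theorem, with a smaller error bound and a weaker hypothesis, from elementary linear algebra and Hoeffding's inequality. There are two main observations. First, the LP does not need an accurate selected node. A membership of $6/7$ in one community is enough, because the accuracy comes from the nonnegativity constraints at the purest nodes of the graph, whether or not they were selected. One comparison with a feasible point proves this. Second, such a rough guarantee for successive projection can be proved without induction. We attach to each of the $k$ steps a nonempty set of communities and show that these sets are disjoint. By the pigeonhole principle, each set is a single community.

\textbf{Existing Proofs:} The closest work is the proof of \citet{mv}. It treats the LP in seven lemmas, using three primal-dual pairs and a perturbation bound for matrix inverses. Five further lemmas and three corollaries give concentration, mostly through nets. We keep its division into a selection stage, an LP stage and a probabilistic estimate. We also take from it the use of $\Theta$ as a basis for the LP, the scaled true community as a feasible point, and the calculation showing that nearly pure nodes exist.

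For the selection stage, that proof quotes the robustness theorem of \citet{gv}, which is proved by induction over the steps using strong convexity. \citet{jin} give a geometric step-by-step analysis, and \citet{bg} sharpen the bound for the first step. These results allow noisy data, which the present problem does not require. The variance identity in our proof is a form of the strong convexity used by \citet{gv}. We have not seen the pigeonhole argument elsewhere. The general idea that a second stage can repair a rough greedy selection appears, for a different algorithm, in \citet{arora}.

\textbf{Notation:} Let $[k] := \{1,\dots,k\}$. Column $j$ of a matrix $M$ is $\vv{m}_j$, and row $i$, written as a column vector, is $\vv{m}^i$. The entries of $\Theta$ are $\theta_{ij}$. The all-ones vector is $\vv{e}$ and the standard basis vectors are $\vv{e}_j$. An unmarked norm is the Euclidean or spectral norm. The condition number of a matrix of full column rank is the ratio of its largest singular value to its smallest.

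\section{Problem and Algorithm}
\subsection{Problem Formulation}
Throughout, $k \geq 2$, and the rows of $\Theta$ are nonnegative and sum to one. The input is $k$ and the matrix $P$ in (\ref{model}). The goal is to approximate the columns $\bm{\theta}_1,\dots,\bm{\theta}_k$ of $\Theta$ entrywise, in some order.

Call node $i$ \emph{$\epsilon$-pure for community $j$} if $\theta_{ij} \geq 1-\epsilon$. For such a node and any vectors (or scalars) $\vv{a}_1,\dots,\vv{a}_k$,
\begin{equation}\label{pure}
    \Big\| \sum_{s\in[k]} \theta_{is}\vv{a}_s - \vv{a}_j \Big\| = \Big\| \sum_{s \neq j} \theta_{is}(\vv{a}_s - \vv{a}_j) \Big\| \leq 2\epsilon \max_{s\in[k]} \norm{\vv{a}_s}.
\end{equation}

\subsection{\alg\ Recovery Algorithm}
For a node $i$, consider the LP
\begin{equation}\label{lp}\tag{P}
    \min\ \vv{e}^T\vv{x} \quad \text{s.t.} \quad \vv{x} \geq \vv{0}, \quad x_i \geq 1, \quad \vv{x} \in \operatorname{range}(P).
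\end{equation}
Algorithm \ref{splp} is the method of \citet{mv}. Lines 2 and 3 are the successive projection algorithm of \citet{araujo}, whose residual matrix at step $t$ is $Q_tP$.\footnote{The pseudocode of \citet{mv} prints columns of $P$ where columns of the residual are meant, as in the algorithm of \citet{gv} that it invokes. It also stops if the residual vanishes, which (\ref{long}) below rules out.} Our results hold however ties are broken.

\begin{algorithm}[ht]
\caption{\alg}\label{splp}
\textbf{Input:} $P$ and $k$ \\
\textbf{Output:} $\hat{\bm{\theta}}_1,\dots,\hat{\bm{\theta}}_k \in [0,1]^n$
\begin{algorithmic}[1]
\FOR{$t = 1,\dots,k$}
\STATE Let $Q_t$ be the orthogonal projector onto $\{\vv{p}_{i_1},\dots,\vv{p}_{i_{t-1}}\}^{\perp}$, with $Q_1 = I$
\STATE Choose $i_t \in \arg\max_{i \in [n]} \norm{Q_t\vv{p}_i}$
\STATE Let $\vv{x}^*$ solve (\ref{lp}) with $i = i_t$, and set $\hat{\bm{\theta}}_t = \vv{x}^*/\norm{\vv{x}^*}_\infty$
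\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
Write $\kappa$ for the condition number of $B$ and $\kappa_0$ for that of $\Theta B$. The vector $\vv{c} := \Theta^T\vv{e}$ lists the community sizes, which sum to $n$. The main result is the following.

\begin{theorem}\label{main}
Suppose $B$ is full-rank and the rows of $\Theta$ are independent Dirichlet vectors with all parameters equal to $\alpha > 0$. Set $w := 8\kappa\sqrt{\alpha k+1}$. Let $p \in (0,1)$ and $0 < \epsilon \leq 1/(12kw^2)$, and assume
\begin{equation}\label{nbound}
    n > \frac{\log(p/k)}{\log I_{1-\epsilon}(\alpha,(k-1)\alpha)}.
\end{equation}
Then, with probability at least $1-p-C_1e^{-C_2n}$, there is a permutation $\pi$ of $[k]$ for which the output of \alg\ satisfies
\begin{equation}\label{error}
    \max_{t \in [k]} \norm{\hat{\bm{\theta}}_t - \bm{\theta}_{\pi(t)}}_\infty \leq 9k\epsilon.
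\end{equation}
Here $C_1 = 2k^2$, $C_2 = 1/(2k^4(\alpha k+1)^2)$, and $I_x(a,b)$ is the distribution function of the $\mathrm{Beta}(a,b)$ law at $x$.
\end{theorem}

This contains Theorem 3.1 of \citet{mv}. That theorem has the same condition (\ref{nbound}) and the same form of success probability, with unspecified constants depending on $\alpha$, $k$ and $\kappa$. It requires $\epsilon < \min\{\epsilon_1,\epsilon_2\}$ for two thresholds, of which the second is
\[
    \epsilon_2 = \frac{7}{3520\sqrt{2}\,kw^2} < \frac{1}{12kw^2}.
\]
Its error bound is written $\mathcal{O}(\alpha k^2\kappa^2\epsilon)$, which in its proof stands for
\[
    10240\sqrt{2}\,\kappa^2(\alpha k+1)(2\sqrt{2}k+1)\,\epsilon.
\]
The bound (\ref{error}) is smaller for all values of the parameters. (The $\mathcal{O}$ form absorbs $\alpha k+1$ into $\alpha k$. Remark \ref{small-alpha} shows that no proof can make its constant uniform as $\alpha \to 0$.)

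We derive Theorem \ref{main} from two deterministic statements, one for each stage of the algorithm. The first concerns successive projection.

\begin{theorem}\label{sp-thm}
Suppose $\Theta B$ has rank $k$, every community has an $\epsilon$-pure node, and $\eta := 36k\kappa_0^2\epsilon < 1$. Then there is a permutation $\pi$ of $[k]$ such that, for each $t\in[k]$, node $i_t$ is $\eta$-pure for community $\pi(t)$.
\end{theorem}

This $\eta$ is larger, by a factor of order $k$, than the one obtained from \citet{gv}. The loss does not reach the final bound, since the LP only needs $\eta \leq 1/7$.

\begin{theorem}\label{lp-thm}
Suppose $\Theta B$ has rank $k$, every community has an $\epsilon$-pure node, and $\frac{n}{2k} \leq c_s \leq \frac{3n}{2k}$ for all $s \in [k]$. Let node $i$ be $\frac17$-pure for community $j$. Then (\ref{lp}) attains its minimum, and every minimizer $\vv{x}^*$ satisfies
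\[
    \left\| \frac{\vv{x}^*}{\norm{\vv{x}^*}_\infty} - \bm{\theta}_j \right\|_\infty \leq 9k\epsilon.
\]
\end{theorem}

A single estimate on the entries of $\Theta^T\Theta$ controls both $\kappa_0$ and $\vv{c}$. The Appendix gives all the proofs in full.

\section{Conclusions}
The guarantee for \alg\ has a short proof once the roles of its two stages are separated. Successive projection only has to find one rough representative of each community, and the LP supplies the accuracy. For this reason the conditioning of $B$ restricts the admissible $\epsilon$ but does not multiply the error. Like the original theorem, ours assumes that $P$ is known exactly. It would be interesting to know whether a similar argument works when only a noisy estimate of its range is available.

\begin{thebibliography}{9}

\bibitem[Airoldi et~al.(2008)]{airoldi}
E.~M. Airoldi, D.~M. Blei, S.~E. Fienberg, and E.~P. Xing.
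Mixed membership stochastic blockmodels.
\emph{Journal of Machine Learning Research}, 9:1981--2014, 2008.

\bibitem[Ara\'ujo et~al.(2001)]{araujo}
M.~C.~U. Ara\'ujo, T.~C.~B. Saldanha, R.~K.~H. Galv\~ao, T.~Yoneyama, H.~C. Chame, and V.~Visani.
The successive projections algorithm for variable selection in spectroscopic multicomponent analysis.
\emph{Chemometrics and Intelligent Laboratory Systems}, 57(2):65--73, 2001.

\bibitem[Arora et~al.(2013)]{arora}
S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu, and M.~Zhu.
A practical algorithm for topic modeling with provable guarantees.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Barbarino and Gillis(2024)]{bg}
G.~Barbarino and N.~Gillis.
On the robustness of the successive projection algorithm.
arXiv:2411.16195, 2024.

\bibitem[Gillis and Vavasis(2014)]{gv}
N.~Gillis and S.~A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix factorization.
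\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(4):698--714, 2014.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Jin et~al.(2024)]{jin}
J.~Jin, Z.~T. Ke, G.~Moryoussef, J.~Tang, and J.~Wang.
Improved algorithm and bounds for successive projection.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2403.11013.

\bibitem[Majmudar and Vavasis(2020)]{mv}
J.~Majmudar and S.~Vavasis.
Provable overlapping community detection in weighted graphs.
In \emph{Advances in Neural Information Processing Systems}, 2020. Theorem numbers refer to arXiv:2004.07150.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{LP Analysis}
\begin{proof}[Proof of Theorem \ref{lp-thm}]
Both $\Theta$ and $B$ have rank $k$, so $\operatorname{range}(P) = \operatorname{range}(\Theta)$. Hence $\bm{\theta}_j/\theta_{ij}$ is feasible for (\ref{lp}). The objective is nonnegative on the feasible set, so the LP has a minimizer. Every minimizer satisfies
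\begin{equation}\label{compare}
    \vv{e}^T\vv{x}^* \leq \frac{c_j}{\theta_{ij}} \leq \frac{c_j}{\theta_{ij}}\,x^*_i.
\end{equation}
Write $\vv{x}^*/\norm{\vv{x}^*}_\infty = \Theta\vv{y}$. This vector and $\bm{\theta}_j$ both lie in $[0,1]^n$, so we may assume $9k\epsilon < 1$. Since the rows of $\Theta$ are probability vectors, it suffices to prove $\norm{\vv{y}-\vv{e}_j}_\infty \leq 9k\epsilon$.

We first use the constraints at the $\epsilon$-pure nodes. Put $\delta := 2\epsilon\norm{\vv{y}}_\infty$. By (\ref{pure}), each $y_s$ is within $\delta$ of an entry of $\Theta\vv{y}$, so
\begin{equation}\label{box}
    -\delta \leq y_s \leq 1+\delta \qquad \text{for all } s \in [k].
\end{equation}
In particular $\delta \leq 2\epsilon(1+\delta)$. As $\epsilon < 1/18$, this gives $\delta \leq 9\epsilon/4$.

Next we use optimality. Dividing (\ref{compare}) by $\norm{\vv{x}^*}_\infty$ gives
\[
    \vv{r}^T\vv{y} \leq 0, \qquad \text{where } \vv{r} := \vv{c} - \frac{c_j}{\theta_{ij}}\,\bm{\theta}^i.
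\]
Here $r_j = 0$. For $s \neq j$ we have $\theta_{is}/\theta_{ij} \leq 1/6$, so $r_s \geq \frac{n}{2k} - \frac16\cdot\frac{3n}{2k} = \frac{n}{4k}$. Also $\vv{r}^T\vv{e} \leq \vv{c}^T\vv{e} = n$. The vectors $\vv{r}$ and $\vv{y}+\delta\vv{e}$ are nonnegative, and therefore
\[
    0 \leq \frac{n}{4k}\,(y_s+\delta) \leq \vv{r}^T(\vv{y}+\delta\vv{e}) \leq n\delta \qquad \text{for all } s \neq j.
\]
Thus $|y_s| \leq 4k\delta \leq 9k\epsilon < 1$ for $s \neq j$. Finally, some entry of $\Theta\vv{y}$ equals $1$, and it is a convex combination of $y_1,\dots,y_k$. This forces $y_j \geq 1$, and (\ref{box}) gives $|y_j-1| \leq \delta \leq 9k\epsilon$.
\end{proof}

\section{Successive Projection Analysis}
\begin{proof}[Proof of Theorem \ref{sp-thm}]
Let $V := \Theta B$, so that $\vv{p}_i = \sum_j \theta_{ij}\vv{v}_j$. Let $\sigma_1$ and $\sigma_k$ be the largest and smallest singular values of $V$, and put $\rho := \sigma_k/(3\sqrt{k})$. For $t \in [k]$ define
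\[
    M_t := \max_{j \in [k]} \norm{Q_t\vv{v}_j}, \qquad S_t := \{\, j \in [k] : \norm{Q_t(\vv{v}_j - \vv{p}_{i_t})} < \rho \,\}.
\]

\emph{The selected residual is long.} Fewer than $k$ columns are selected before step $t$, so there is a unit vector $\vv{u} \in \mathbb{R}^k$ with $V\vv{u}$ orthogonal to all of them. Then $\sigma_k \leq \norm{V\vv{u}} = \norm{Q_tV\vv{u}} \leq \sqrt{k}\,M_t$, that is, $M_t \geq 3\rho$. Take an $\epsilon$-pure node $i$ for a community attaining $M_t$. By the choice of $i_t$, by (\ref{pure}), and because $\epsilon < 1/36$,
\begin{equation}\label{long}
    \norm{Q_t\vv{p}_{i_t}} \geq \norm{Q_t\vv{p}_i} \geq (1-2\epsilon)M_t \geq 2\rho.
\end{equation}

\emph{Node $i_t$ has membership at least $1-\eta$ in $S_t$.} The vector $Q_t\vv{p}_{i_t}$ is the mean of the vectors $Q_t\vv{v}_j$ with weights $\theta_{i_tj}$. Hence
\begin{align*}
    \rho^2 \sum_{j \notin S_t} \theta_{i_tj}
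    &\leq \sum_{j\in[k]} \theta_{i_tj}\norm{Q_t(\vv{v}_j - \vv{p}_{i_t})}^2 && (\text{definition of } S_t)\\
    &= \sum_{j\in[k]} \theta_{i_tj}\norm{Q_t\vv{v}_j}^2 - \norm{Q_t\vv{p}_{i_t}}^2 && (\text{variance identity})\\
    &\leq M_t^2 - (1-2\epsilon)^2M_t^2 && (\text{by (\ref{long})})\\
    &\leq 4\epsilon\sigma_1^2 = \eta\rho^2. && (M_t \leq \sigma_1)
\end{align*}
In particular $S_t$ is nonempty, since $\eta < 1$.

\emph{The sets $S_t$ are disjoint.} Suppose $j \in S_s \cap S_t$ with $s < t$. Since $Q_tQ_s = Q_t$ and $Q_t\vv{p}_{i_s} = \vv{0}$,
\[
    \norm{Q_t\vv{p}_{i_t}} = \norm{Q_tQ_s(\vv{v}_j - \vv{p}_{i_s}) - Q_t(\vv{v}_j - \vv{p}_{i_t})} < 2\rho,
\]
which contradicts (\ref{long}).

So $S_1,\dots,S_k$ are $k$ disjoint nonempty subsets of $[k]$. Therefore $S_t = \{\pi(t)\}$ for a permutation $\pi$, and $\theta_{i_t\pi(t)} \geq 1-\eta$.
\end{proof}

\section{A Concentration Property in the MMSB}
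We use the inequality of \citet{hoeffding}: the average of $n$ independent $[0,1]$-valued random variables differs from its expectation by more than $\tau > 0$ with probability at most $2e^{-2n\tau^2}$.

\begin{lemma}\label{gram}
In the model of Theorem \ref{main}, with probability at least $1-C_1e^{-C_2n}$, the matrix $\Theta B$ has rank $k$,
\[
    \kappa_0^2 \leq 3\kappa^2(\alpha k+1), \qquad \text{and} \qquad \frac{n}{2k} \leq c_s \leq \frac{3n}{2k} \quad \text{for all } s \in [k].
\]
\end{lemma}
\begin{proof}
Let $G := \Theta^T\Theta/n$ and $\lambda := 1/(k(\alpha k+1)) \leq 1/k$. The second moments of the Dirichlet distribution are $\mathbb{E}[\theta_{is}^2] = (\alpha+1)\lambda$ and $\mathbb{E}[\theta_{is}\theta_{it}] = \alpha\lambda$ for $s \neq t$. So $\Sigma := \mathbb{E}[G] = \lambda(I+\alpha\vv{e}\vv{e}^T)$. Its eigenvalues are $\lambda$ and $1/k$, and $\Sigma\vv{e} = \vv{e}/k$.

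By Hoeffding's inequality and a union bound, with probability at least $1-C_1e^{-C_2n}$ all $k^2$ entries of $G-\Sigma$ are at most $\lambda/(2k)$ in absolute value. On this event, $\norm{(G-\Sigma)\vv{e}}_\infty \leq \lambda/2$ and $\norm{G-\Sigma} \leq \lambda/2$. The first inequality gives the bounds on $c_s$, because $G\vv{e} = \vv{c}/n$. The second places the eigenvalues of $G$ in $[\lambda/2,\, 3/(2k)]$. Thus $\Theta$ has rank $k$ and squared condition number at most $3/(k\lambda) = 3(\alpha k+1)$. Multiplying by $B$ preserves the rank and increases the condition number by a factor of at most $\kappa$.
\end{proof}

\section{Proof of Main Theorem}
\begin{proof}[Proof of Theorem \ref{main}]
Each column of $\Theta$ consists of $n$ independent $\mathrm{Beta}(\alpha,(k-1)\alpha)$ variables. So the probability that some community has no $\epsilon$-pure node is at most $k\,I_{1-\epsilon}(\alpha,(k-1)\alpha)^n$, which is less than $p$ by (\ref{nbound}). Hence, with probability at least $1-p-C_1e^{-C_2n}$, every community has an $\epsilon$-pure node and the conclusions of Lemma \ref{gram} hold. On this event,
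\[
    36k\kappa_0^2\epsilon \leq \frac{36k\cdot 3\kappa^2(\alpha k+1)}{12k\cdot 64\kappa^2(\alpha k+1)} = \frac{9}{64} < \frac17.
\]
By Theorem \ref{sp-thm}, there is a permutation $\pi$ such that each $i_t$ is $\frac17$-pure for community $\pi(t)$. Theorem \ref{lp-thm}, applied with $i = i_t$ and $j = \pi(t)$, gives (\ref{error}).
\end{proof}

\begin{remark}\label{small-alpha}
This remark is not needed for the proof. It shows that the error bound cannot be $C\alpha k^2\kappa^2\epsilon$ with one constant $C$ for all $\alpha > 0$, whatever the positive constants $C_1(\alpha,k,\kappa)$ and $C_2(\alpha,k,\kappa)$ are. Take $k = 2$, $B = I$, and $\alpha$ so small that $\gamma := 4C\alpha < 1$. Every output vector has an entry equal to $1$, so an error of at most $\gamma\epsilon$ requires a $\gamma\epsilon$-pure node for community $1$. The probability $F(\epsilon) := \Pr(\theta_{11} \geq 1-\epsilon)$ is asymptotic to a positive multiple of $\epsilon^\alpha$ as $\epsilon \to 0$. Fix $p$ and let $\epsilon \to 0$, with $n$ the least integer satisfying (\ref{nbound}). Then $nF(\epsilon) \to \log(2/p)$ and $C_1e^{-C_2n} \to 0$. The required node is missing with probability $(1-F(\gamma\epsilon))^n \to (p/2)^{\gamma^\alpha}$, and this exceeds $p$ when $p$ is small.
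\end{remark}

\end{document}
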